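# How Far Can Volunteering Take Peer Review?

Claude

*Autonomous unpublished manuscript*

## Abstract

Authors who care about the literature can relieve reviewers by giving up a chance of publication, but their incentive to do so weakens as a venue grows. We determine how much of the benefit survives. We extend the lottery model of Tang, Handfield and Garcia so that Gaussian evidence about each of $N$ papers accumulates during review, and we assume that a fixed positive share of authors never volunteers. A scheme is voluntary if papers leave review only by consent and the remaining papers are reviewed equally and ranked by score. With baseline noise and preferences fixed, no such scheme raises average published quality by more than $(2\Gamma+o(1))/\log N$, for an explicit constant $\Gamma$. We construct a scheme with an equilibrium that attains this ceiling. Schemes that remove papers only before review gain at most $O(\log N/\sqrt N)$. Letting authors watch their scores and withdraw, while the venue holds back a small random reserve of effort, attains half the ceiling in every equilibrium, for any fixed positive concern for the literature.

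## 1 Introduction

Reviewer effort is scarce, and much of it goes to papers that will be rejected. Effort saved on those papers could improve the decisions on the rest. Theoretical work has mostly sought this saving through submission costs, quotas or editorial screening [2–5].

Tang, Handfield and Garcia [1] ask whether authors would supply the saving freely. In their model, authors who value the quality of the literature enter a lottery that may reject their papers before review. The effect is appreciable at a hundred submissions. The revised version of their paper shows, in a continuous approximation, that participation ends at a finite venue size unless this *epistemic concern* grows in proportion to the number of submissions.

This leaves open whether the limit belongs to the lottery or to volunteering itself. A venue could correlate its lotteries, collect conditional pledges, or ask for volunteers after review has begun. The last option is already in use: the acceptance shares in [6] imply that a fifth to a quarter of reviewed ICLR papers were withdrawn in 2024 and 2025.

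We find the largest gain available from all these devices together, to leading order, when evidence is Gaussian, surviving papers are treated equally, and some authors never volunteer. The gain has order $1/\log N$. Any pre-review scheme gains at most $O(\log N/\sqrt N)$, so the timing of the request matters far more than the design of the lottery.

The argument draws on two traditions. The dilution of individual influence in large populations is due to Mailath and Postlewaite [7], and the $1/\sqrt N$ bound on average influence is developed by Al-Najjar and Smorodinsky [8]. Making a public good conditional on enough contributions is the provision-point idea [9]. Stopping an experiment once its conclusion is unlikely to change is the stochastic curtailment of Lan, Simon and Halperin [10], and stopping boundaries like ours are familiar in sequential analysis [11]. We claim no novelty for the single-paper stopping calculation. Our contribution is the sharp bound over voluntary schemes and the analysis of every equilibrium of the withdrawal game. That game differs from contests with privately stopped Brownian motions [12] because stopping forfeits the prize and benefits the other contestants.

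We first describe review as a process in time (Section 2). We then give the ceiling and a scheme that attains it (Section 3), analyse a simpler scheme (Section 4), and consider submission growth (Section 5). The propositions are proved in the Supplementary material (SI).

## 2 The cost of a review

A venue receives $N$ papers, with independent qualities $q_i$ uniform on $[0,1]$, and has $K=\alpha N$ slots. Each author knows her own quality. After a review of length $t$, paper $i$ has score

$$X_i(t)=q_i+\sigma B_i(t)/t, \tag{1}$$

where the $B_i$ are independent standard Brownian motions. The noise in the score is therefore $\sigma/\sqrt t$.

A review of length $t$ costs effort $e(t)=t^{1/(2\beta)}$, and the venue has $N$ units of effort. If this is shared among a fraction $\bar w$ of the papers, the noise is $\sigma\bar w^{\beta}$, which is the law assumed in [1]. We use ordinary normal scores where [1] truncates them to $[0,1]$.

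Payoffs are those of [1]:

$$U_i=b\,I_i\,\bar q+s\,\bar q-c\,q_i(1-I_i). \tag{2}$$

Here $I_i$ indicates publication and $\bar q$ is average published quality. The private benefit $b$ and the epistemic concern $s$ are positive, and the rejection cost $c$ is non-negative. Independently with probability $\varepsilon\in(0,1)$, an author is a *holdout* who never volunteers. The other authors are *active*. All parameters stay fixed as $N$ grows.

Let $y_t$ be the score exceeded by a fraction $\alpha$ of papers at length $t$, and let

$$Q(t)=\mathbb E[q\mid X(t)\ge y_t].$$

With no volunteers every paper is reviewed for length 1, and quality tends to $Q(1)$. We call $\mathbb E\bar q-Q(1)$ the *gain* of an equilibrium. Write $y=y_1$, and let $Z=(y-X(1))/\sigma$ be a paper's standardised shortfall. Our results involve two constants:

$$\kappa=\frac{1-\varepsilon}{2}\,\mathbb E[Z_+^2],\qquad \Gamma=\kappa\,Q'(1)>0. \tag{3}$$

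At the default values of [1], $\sigma=0.3$ and $\alpha=10\%$, we have $\Gamma\approx0.17(1-\varepsilon)$.

## 3 The optimal voluntary scheme

A *voluntary scheme* reviews all remaining papers in parallel within the effort budget, removes papers only with their authors' consent, and publishes the $K$ survivors with the highest scores. It may use arbitrary messages, lotteries and conditional pledges. It may also threaten to cut review short, and the venue may even know every paper's quality. SI Section S1 gives the formal definition, which includes the lottery of [1].

**Proposition 1 (Ceiling).** *In the model of Section 2, every Nash equilibrium of every voluntary scheme has gain at most*

$$\frac{2\Gamma+o(1)}{\log N}.$$

*If the scheme removes papers only before review begins, the gain is at most $O(\log N/\sqrt N)$. Both bounds are uniform over schemes and equilibria.*

The intuition has two parts. First, the number of holdouts fluctuates by about $\sqrt N$, so an author who refuses to volunteer hides easily among them. The average author will therefore give up a publication probability of only about $1/\sqrt N$.

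Second, the effort that this sacrifice saves depends on when it is made. Before review, every paper has a chance bounded away from zero. With review time $u$ remaining, a paper with shortfall $Z>0$ has a chance of roughly $\exp(-Z^2/2u)$. An author willing to give up $N^{-\gamma}$ can thus leave when $u\approx Z^2/(2\gamma\log N)$. Averaging over papers lengthens the surviving reviews by $\kappa/(\gamma\log N)$, and $\gamma=1/2$ gives the ceiling.

**Proposition 2 (The ceiling is attained).** *In the same model, there are voluntary schemes, one for each large $N$, that have a Nash equilibrium with gain $(2\Gamma-o(1))/\log N$.*

The venue invites an author to withdraw once her chance has fallen a little below $1/\sqrt N$. It then grants a final stretch of review with a probability that rises steeply in the number of withdrawals. The scheme needs calibration, and we claim this gain for only one of its equilibria.

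## 4 Voluntary withdrawal

A simpler scheme needs no knowledge of preferences, noise or the quality distribution. Under *open withdrawal*, at every multiple of $1/N$ in review time, each author sees her own score and may withdraw. She sees nothing about other papers. Review continues until the effort runs out, apart from a secret random reserve of size $o(N^{4/5})$. The reserve prevents an author from knowing exactly when review will end (SI Section S4).

**Proposition 3 (Every equilibrium gains half the ceiling).** *In the model of Section 2, open withdrawal has a Nash equilibrium for every large $N$. Uniformly over its equilibria:*

1. *the gain is $(\Gamma+o(1))/\log N$;*
2. *the expected fraction of authors who withdraw tends to $(1-\varepsilon)(1-\alpha)$;*
3. *the expected number of withdrawn papers that would have reached the final acceptance bar is $O(1/\log N)$.*

Participation therefore persists at every scale. Almost every active author whose paper is heading for rejection volunteers, but she does so late. With probability tending to one, no paper that would have reached the bar is lost.

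Each author's influence on quality is now of order $1/N$, which corresponds to $\gamma=1$. The best scheme raises that influence by a factor of nearly $\sqrt N$, yet only doubles the gain.

| Scheme | Gain | Holds in |
|---|---|---|
| Any pre-review scheme | at most $O(\log N/\sqrt N)$ | every equilibrium |
| Open withdrawal | $(\Gamma+o(1))/\log N$ | every equilibrium |
| Best voluntary scheme | $(2\Gamma+o(1))/\log N$ | its best equilibrium |

## 5 The scaling pressure

Suppose that submissions outgrow reviewer capacity, so that baseline noise rises by a fixed factor. Tang et al. find that coordinated participation in their lottery can offset even a doubling of noise. Proposition 1 shows that in sufficiently large venues with holdouts, no voluntary scheme offsets any fixed increase. The loss from extra noise is a positive constant, because $Q'>0$, whereas the gain tends to zero.

The gain does, however, decay slowly. To leading order, halving it requires squaring the number of submissions.

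## 6 Discussion

Strong epistemic concern and a high noise elasticity make the lottery of [1] effective. Neither $s$ nor $\beta$ appears in $\Gamma$. Greater concern makes authors leave earlier, but Gaussian tails reduce this to a lower-order effect. The elasticity cancels because saved effort is withdrawn and spent at nearly the same review length. Convergence is not uniform in these parameters, so both can still matter greatly at a real venue.

Our results are asymptotic, and the schemes are not tuned for realistic values of $N$. They rely on evidence that arrives gradually and has Gaussian tails. We do not cover a few discrete reports, resubmission, or a journal that changes its effort budget. The ceiling also relies on holdouts, since otherwise a unanimous pledge could make every author pivotal.

Within these assumptions, the ceiling tells a large venue what it must give up to secure a gain that does not vanish. It must remove papers without consent, treat surviving papers unequally, or offer incentives beyond those in (2).

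## Materials and Methods

All three propositions concern the finite $N$-player game, with no continuous approximation or simulation. The proofs use Hoeffding's inequality, Lévy's characterisation of Brownian motion, the reflection principle and a fixed-point theorem. SI Section S1 specifies the model, Section S2 gives common estimates, Section S3 proves Propositions 1 and 2, and Section S4 proves Proposition 3.

---

# Supplementary material

## S1 Complete model specification

### S1.1 Voluntary schemes

We take $K=\alpha N$ to be an integer, with $0<\alpha<1$. Let $R_i=1$ if author $i$ is a holdout and $R_i=0$ otherwise. This is her private information, and all the $q_i,B_i,R_i$ are independent. Let $\bar t=\alpha^{-2\beta}$, the review length at which $K$ papers exhaust the budget.

A voluntary scheme is any game whose outcomes satisfy four conditions.

1. **Equal review.** Review closes at a time $\tau\in[1/2,\bar t]$. Paper $i$ leaves review at $T_i\le\tau$, and is *withdrawn* if $T_i<\tau$. The $K$ survivors with the highest $X_i(\tau)$ are published. Ties are broken by index, and an empty slot counts as quality $1/2$.
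2. **Budget.** $\sum_i e(T_i)\le N$.
3. **Consent.** Holdouts follow a fixed strategy under which they are never withdrawn. Every author may use this strategy.
4. **No foresight.** The $T_i$ and $\tau$ are stopping times of a filtration in which $(B_i)_i$ is a standard $N$-dimensional Brownian motion. Its initial $\sigma$-field contains all $q_i$, all $R_i$ and all random devices.

A scheme is *pre-review* if every withdrawn paper has $T_i=0$.

### S1.2 Equilibria

An active author can imitate a holdout, so every Nash equilibrium satisfies

$$\mathbb E[U_i\mid R_i=0]\ge\mathbb E[U_i\mid R_i=1]. \tag{S1}$$

Proposition 1 uses no other property of equilibrium.

### S1.3 Quality and review length

Let $h_t$ be the density of $X(t)$, and put $z=\sqrt t\,(q-y_t)/\sigma$. Then $\mathbb E\,\Phi(z)=\alpha$ and $\mathbb E[q\,\Phi(z)]=\alpha Q(t)$, where $\Phi$ is the standard normal distribution function. Differentiating these identities gives

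$$\mathbb E\Big[\frac{q-y_t}{2t}-y_t'\;\Big|\;X(t)=y_t\Big]=0,\qquad Q'(t)=\frac{h_t(y_t)\operatorname{Var}(q\mid X(t)=y_t)}{2\alpha t}.$$

Thus $Q'$ is continuous and positive, and is bounded away from zero on $[1/2,\bar t]$.

## S2 Analytical estimates

Write $\ell=\log N$ and $\Delta=\sqrt N\,\ell$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. An event is *overwhelming* if its complement has negligible probability. The positive constants $C$ and $c_0$ may change from line to line, but do not depend on $N$, the scheme or the equilibrium. Throughout, $N$ is large.

### S2.1 Regrets

Let $Y$, the *bar*, be the $K$th highest final score among survivors, or $-\infty$ if fewer than $K$ survive. A withdrawn paper is a *regret* if $X_i(\tau)\ge Y$. Let $W$ be the number of regrets.

In this definition, we continue each $B_i$ after $T_i$ with a fresh independent Brownian motion. This changes no outcome, and by Lévy's characterisation it preserves the joint law of all the $q_i,B_i,R_i$. Given the actual course of review, a withdrawn paper is then a regret with probability

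$$\pi_i=\Phi\Big(-\frac{D_i}{\sqrt{\tau-T_i}}\Big),\qquad D_i=\frac{\tau(Y-q_i)}{\sigma}-B_i(T_i). \tag{S2}$$

Hence $\mathbb EW=\mathbb E\sum_{i\text{ withdrawn}}\pi_i$. The schemes we construct never consult a paper's evidence after its withdrawal, so there the original $B_i$ serves as the continuation.

**Lemma 1 (Concentration).** *There is an overwhelming event on which the following hold, for every closing time and every set of withdrawals.*

*(a) For all $t\in[1/2,\bar t]$, $x\in[-\infty,\infty]$ and weights $g\in\{1,q,R,qR\}$,*

$$\Big|\sum_i g_i\mathbf 1\{X_i(t)\ge x\}-N\,\mathbb E[g\mathbf 1\{X(t)\ge x\}]\Big|\le\Delta.$$

*In particular, at most $2\Delta$ papers share any score.*

*(b) $|X_i(t)-X_i(u)|\le\ell\sqrt{|t-u|}+1/N$ for all $i$ and all $t,u\in[1/2,\bar t]$.*

*(c) $\bar q\ge\alpha/8$.*

*(d) $Y\le y_\tau+C\Delta/N$ and $|\bar q-Q(\tau)|\le C(W+\Delta)/N$. If $W=o(N)$, then $Y=y_\tau+o(1)$.*

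*Proof.* Take a time grid of spacing $N^{-3}$. The increment $X_i(t)-X_i(u)$ is centred Gaussian with variance at most $4\sigma^2|t-u|$. A union bound over pairs of grid points, with the reflection principle inside each cell, gives (b).

For (a), apply Hoeffding's inequality with tolerance $\Delta/2$ at the grid times and at $x\in\{\pm\infty\}\cup([-N,N]\cap N^{-1}\mathbb Z)$. There are polynomially many such points, and each fails with probability at most $2\exp(-\ell^2/2)$. Extend to all $(t,x)$ using (b), monotonicity in $x$, and the Lipschitz continuity of the expectation.

With overwhelming probability at most $K/2$ papers have quality below $\alpha/4$. This gives (c).

For (d), the set $A=\{i:X_i(\tau)\ge Y\}$ consists of the published papers, the regrets, and at most $2\Delta$ tied papers. Thus $K\le|A|\le K+W+2\Delta$. By (a), the upper tail of $h_\tau$ at $Y$ has mass between $\alpha-\Delta/N$ and $\alpha+(W+3\Delta)/N$, which gives both claims about $Y$.

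The set $\{i:X_i(\tau)\ge y_\tau\}$ is nested with $A$ and has size within $\Delta$ of $K$. It therefore differs from the published set in $O(W+\Delta)$ papers, and by (a) its total quality is within $\Delta$ of $KQ(\tau)$. If some slots are empty, then $W\ge N-K$ and the bound on $\bar q$ is trivial. ∎

### S2.2 Few regrets imply a small gain

**Lemma 2.** *Let $0<\gamma\le1$, and suppose that $\mathbb EW\le N^{1-\gamma+o(1)}$ along a sequence of voluntary schemes and strategy profiles. Then $\tau\le1+O(1/\ell)$ with probability tending to one, and the gain is at most $(\Gamma/\gamma+o(1))/\ell$.*

*Proof.* Fix $\gamma'\in(0,\gamma)$ and put $\theta=(\gamma-\gamma')/3$. We set aside two kinds of paper.

The first kind are withdrawn papers with $\pi_i>N^{-\gamma'}$. Their expected number is at most $N^{\gamma'}\mathbb EW$. By Markov's inequality, both their number and $W$ are at most $N^{1-\theta}$, except with probability $O(N^{-\theta})$.

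The second kind are papers for which $\max_{[0,\bar t]}|B_i|>\ell^{1/4}$, or for which $B_i$ moves by more than $\ell^{-1/12}$ within some interval of length $\ell^{-1/3}$. By the reflection principle, each paper is of this kind with probability $O(\ell^{1/3}\exp(-c_0\ell^{1/6}))$. With overwhelming probability there are at most $N/\ell^2$ of them.

Let $Z_i=(y-X_i(1))/\sigma$. By Chebyshev's inequality,

$$\frac1N\sum_i(1-R_i)(Z_i)_+^2\le2\kappa+N^{-1/4},$$

except with probability $O(N^{-1/2})$. We work on the intersection of these events with that of Lemma 1, so $Y=y_\tau+o(1)$.

Define $z_N$ by $\Phi(-z_N)=N^{-\gamma'}$, so that $z_N^2\sim2\gamma'\ell$. By (S2), each withdrawn paper that was not set aside satisfies

$$\tau-T_i\le(D_i)_+^2/z_N^2=O(\ell^{-1/2}). \tag{S3}$$

The budget can be written as

$$e(\tau)-1\le\frac1N\sum_i\big(e(\tau)-e(T_i)\big). \tag{S4}$$

The papers set aside contribute $O(\ell^{-2})$ to the right side. Hence $\tau\le1+O(\ell^{-1/2})$.

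Suppose $\tau\ge1$. Then $Y=y+o(1)$, and the papers in (S3) have $|T_i-1|\le\ell^{-1/3}$. For these papers, uniformly,

$$D_i=(y-q_i)/\sigma-B_i(1)+o(1)=Z_i+o(1).$$

Withdrawn papers have $R_i=0$. Substituting (S3) into (S4) and linearising $e$ at 1 on both sides gives

$$\tau-1\le\frac{2\kappa+o(1)}{z_N^2}=\frac{\kappa/\gamma'+o(1)}{\ell}.$$

This bound is trivial if $\tau<1$. By Lemma 1(d), the gain is at most $(\Gamma/\gamma'+o(1))/\ell+O(N^{-\theta})$. Now let $\gamma'\uparrow\gamma$. ∎

### S2.3 A safe withdrawal rule

Fix $\gamma,\eta>0$ and a sequence $t_N\to1$. Let $S^\circ$ be the first multiple $t$ of $1/N$ in $[t_N-\ell^{-1/2},t_N)$ at which

$$X(t)\le y-\sigma\eta-\sigma\sqrt{2\gamma\ell\,(t_N-t)}.$$

Set $S^\circ=\infty$ if there is no such time, and $e(\infty)=\infty$. Write $y^\circ=y-\sigma\eta/2$.

**Lemma 3.** *(a) Given $q$ and the path up to $S^\circ<\infty$, the probability that $X$ reaches $y^\circ$ during $[S^\circ,t_N]$ is at most $N^{-\gamma+o(1)}$.*

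*(b) If $t_N'=t_N-o(1/\ell)$, then almost surely*

$$\liminf_N\ \ell\,\big(e(t'_N)-e(S^\circ)\big)_+\ge e'(1)\frac{(Z-\eta)_+^2}{2\gamma}.$$

*The same inequality holds for the expectations.*

*Proof.* (a) The process $u(X(u)-y^\circ)/\sigma$ is a Brownian motion with bounded drift. At $u=S^\circ$ it is at most

$$-S^\circ\Big(\eta/2+\sqrt{2\gamma\ell(t_N-S^\circ)}\Big).$$

The drift over the remaining time is $O(\ell^{-1/2})$, which is less than $S^\circ\eta/2$. By the reflection principle, the process reaches zero with probability at most $2\Phi(-S^\circ\sqrt{2\gamma\ell})\le N^{-\gamma (S^\circ)^2}$. Finally, $S^\circ=1+o(1)$.

(b) Let $0<a<(Z-\eta)_+^2/(2\gamma)$, and consider the last grid time before $t_N-a/\ell$. There the left side of the stopping condition tends to $y-\sigma Z$. The right side tends to $y-\sigma\eta-\sigma\sqrt{2\gamma a}$, which is larger. So $S^\circ\le t_N-a/\ell$ for all large $N$. Fatou's lemma gives the claim for expectations. ∎

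### S2.4 One author's payoff

Fix an author $i$. If review closes at $u$, let $\bar q_-(u)$ and $Y_-(u)$ be the published quality and the bar computed without paper $i$. Then $|\bar q-\bar q_-(u)|\le1/K$, with $\bar q=\bar q_-(u)$ whenever $i$ is not published. Hence

$$U_i=s\,\bar q_-(u)-c\,q_i+I_iJ_i,\qquad J_i=b\bar q+cq_i+s\big(\bar q-\bar q_-(u)\big). \tag{S5}$$

We always have $|J_i|\le C$. On the event of Lemma 1, $J_i\ge c_0$.

## S3 The optimal voluntary scheme

### S3.1 Proof of Proposition 1

Put $v_i=b\bar q+cq_i$, so that $U_i=I_iv_i+s\bar q-cq_i$. Inequality (S1) says that $\mathbb E[(R_i-\varepsilon)U_i]\le0$. Since $R_i$ is independent of $q_i$, summing over $i$ gives

$$\mathbb E\sum_i(R_i-\varepsilon)I_iv_i\le s\,\mathbb E\Big|\sum_i(R_i-\varepsilon)\Big|\le s\sqrt N. \tag{S6}$$

On the event of Lemma 1, part (a) with its four weights gives

$$\sum_i(R_i-\varepsilon)\mathbf 1\{X_i(\tau)\ge Y\}\,v_i=O(\Delta).$$

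Here $\bar q$ is a common factor, and the bound in (a) is uniform in the time and the threshold. Subtract the regrets and the at most $2\Delta$ tied papers. Every regret has $R_i=0$ and $v_i\ge b\alpha/8$, so

$$\sum_i(R_i-\varepsilon)I_iv_i\ge\frac{\varepsilon b\alpha}{8}W-C\Delta.$$

Together with (S6), this gives $\mathbb EW=O(\Delta)$. Lemma 2 with $\gamma=1/2$ proves the first bound.

Now suppose the scheme is pre-review, and let $M$ be the number of withdrawals. With overwhelming probability $Y\le C$, and then (S2) gives $\pi_i\ge c_0$ for every withdrawn paper. Hence $\mathbb EM=O(\Delta)$. By (S4), $Q(\tau)\le Q(1)+CM/N$. Lemma 1(d) bounds the gain by $O(\Delta/N)$. ∎

### S3.2 Proof of Proposition 2

**The scheme.** Fix $\eta\in(0,1/4)$, put $\gamma=1/2+\eta$, and choose

$$0<a<(1-\varepsilon)\,\mathbb E[(Z-\eta)_+^2]/(2\gamma).$$

Let $t_N=1+a/\ell$ and $t'_N=t_N-\ell^{-2}$. Author $i$ is invited to withdraw once, at her time $S_i^\circ$ from Section S2.3, provided $S_i^\circ<t'_N$. She learns nothing about other papers.

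Let $M$ be the number of withdrawals, and let $m$ be its mean when all active authors accept. At time $t'_N$, the venue continues to $t_N$ with probability

$$\frac12+\frac{M-m}{4\Delta},$$

clipped to $[0,1]$, and otherwise closes. It also closes if the budget runs out, which cannot happen before time 1.

**Accepting is an equilibrium.** Suppose all other active authors accept. The following statements concern only their data, and hold with overwhelming probability whatever author $i$ has seen.

- *The budget lasts until $t_N$.* Mean effort per other paper is at most $e(t_N)-(1-\varepsilon)\mathbb E(e(t'_N)-e(S^\circ))_+$. By Lemma 3(b) and the choice of $a$, this is at most $1-c_0/\ell$. Hoeffding's inequality gives the claim.
- *The number of other withdrawals is within $\Delta$ of $m$.* So the continuation probability is not clipped.
- *At most $\Delta$ other withdrawn papers go on to reach $y^\circ$ by time $t_N$.* These events are independent, and by Lemma 3(a) their expected number is at most $N^{1/2-\eta+o(1)}$.
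- *For $u\in\{t'_N,t_N\}$, we have $Y_-(u)\ge y^\circ$ and $\bar q_-(u)=Q(u)+O(\Delta/N)$.* By Lemma 1(a), at least $(\alpha+c_0)N$ papers score above $y^\circ$, and at most $\Delta$ of these have been withdrawn by others. This bounds both the bar and the number of regrets, so Lemma 1(d) applies.

By accepting, author $i$ raises the continuation probability by $1/(4\Delta)$. Up to a negligible term, this raises the expected first term of (S5) by

$$s\,\frac{Q(t_N)-Q(t'_N)-O(\Delta/N)}{4\Delta}\ge c_0N^{-1/2}\ell^{-3}.$$

By Lemma 3(a) and the bound on $Y_-$, the publication term she gives up is at most $N^{-1/2-\eta+o(1)}$. Accepting is therefore strictly better at every invitation.

**The gain.** It is at least $Q(t'_N)-Q(1)-O(\Delta/N)=(aQ'(1)-o(1))/\ell$. As $\eta\to0$ we may take $a\to2\kappa$. Letting this happen slowly enough with $N$ proves the proposition. ∎

## S4 Open withdrawal: proof of Proposition 3

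### S4.1 The game and existence of equilibrium

Author $j$ chooses a withdrawal time $S_j$, which is a multiple of $1/N$ below $\bar t$, or $\infty$. It is a randomised stopping time based on her own quality and scores. Holdouts have $S_j=\infty$.

Put $H=N^{3/4}$. The secret reserve is $\xi=H(\ell^2+\zeta)$, clipped to $[0,2H\ell^2]$, where $\zeta$ is independent with density $\frac12\exp(-|\zeta|)$. Review closes at

$$\tau=\bar t\wedge\inf\{u:\Lambda(u)\ge N-\xi\},\qquad\Lambda(u)=\sum_je(S_j\wedge u).$$

For large $N$ this is a voluntary scheme, with $T_j=S_j\wedge\tau$.

Existence follows the standard argument for independent private information [14]. A strategy is a finite list of non-negative adapted functions that sum to one, giving the probability of stopping at each date. These lists form a convex, weak\*-compact subset of a product of $L^\infty$ spaces.

Payoffs are multilinear in the strategies. They are also jointly continuous, because authors' data are independent and each bounded integrand is an $L^1$ limit of finite sums of products. Glicksberg's theorem [13] states that a closed-graph correspondence with non-empty convex values, from a non-empty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Applied to best responses, it gives an equilibrium.

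Fix any equilibrium. We may compute with the unclipped reserve, since this changes all probabilities by a negligible amount.

### S4.2 The closing time is predictable

Let $t^*\ge1$ solve $\mathbb E\Lambda(t^*)=N$, with $t^*=\bar t$ if $\mathbb E\Lambda(\bar t)<N$. Put $\omega=N^{-1/5}$.

Because of the holdouts, $\mathbb E\Lambda$ has slope at least $c_0N$ on $[1/2,\bar t]$. The $S_j$ are independent, and $N\omega$ dominates both $\Delta$ and $H\ell^2$. Hoeffding's inequality at the times $t^*\pm\omega$ shows that

$$|\tau-t^*|\le\omega \tag{S7}$$

with overwhelming probability. This remains true after any unilateral deviation, which changes $\Lambda$ by at most $e(\bar t)$.

### S4.3 The cost of withdrawing

Fix author $i$. Let $\Lambda_t$ and $\tau^t$ be the effort function and closing time when $S_i=t$. Then $\tau^t\ge\tau^\infty$. She is withdrawn exactly when $t<\tau^\infty$, and otherwise $\tau^t=\tau^\infty$.

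Condition on the other authors' data, and assume the overwhelming event that at least $\varepsilon N/2$ of them are holdouts. Let $\psi$ be the density of $N-\xi$. The law of $\tau^t$ has density $\psi(\Lambda_t(u))\Lambda_t'(u)$ below $\bar t$, and an atom of mass $\mathbb P(N-\xi\ge\Lambda_t(\bar t))$ at $\bar t$.

Now $\log\psi$ is $1/H$-Lipschitz, $|\Lambda_t-\Lambda_\infty|\le e(\bar t)$, and $\Lambda_t'/\Lambda_\infty'=1-O(1/N)$. Therefore

$$\text{the conditional laws of }\tau^t\text{ and }\tau^\infty\text{ have density ratio }1+O(1/H). \tag{S8}$$

Define

$$G(t)=\mathbb E\big[\bar q_-(\tau^t)-\bar q_-(\tau^\infty)\big].$$

By (S8), $|G(t)|=O(1/H)$. Let $P_i$ be the event $X_i(\tau^\infty)>Y_-(\tau^\infty)$, that she is published if she stays. Ties have probability zero. Her own data are independent of everything that defines $G$. So by (S5), a strategy $S$ changes her expected payoff, relative to never withdrawing, by

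$$s\,\mathbb E\,G(S)-\mathbb E\big[J_i\,;\ S<\tau^\infty,\ P_i\big], \tag{S9}$$

where $J_i$ is evaluated as if she stays.

For any $t_0$, she may cancel all her withdrawals at times $t_0$ and later. This deviation is unprofitable, so (S9) gives, up to a negligible term,

$$\mathbb P(t_0\le S_i<\tau^\infty,\ P_i)\le C\,\mathbb E\big[|G(S_i)|\,;\ S_i\ge t_0\big].$$

Given all data except $\xi$, being a regret means that $\tau^{S_i}$ lies in the set $\{u:S_i<u,\ X_i(u)\ge Y_-(u)\}$. By (S8), this is at most twice as likely as $\tau^\infty$ lying in that set. Hence, again up to a negligible term,

$$\mathbb P(i\text{ is a regret},\ S_i\ge t_0)\le C\,\mathbb E\big[|G(S_i)|\,;\ S_i\ge t_0\big]. \tag{S10}$$

Taking $t_0=0$ gives $\mathbb EW=O(N^{1/4})$. Lemma 2 and (S7) then give $t^*=1+O(1/\ell)$. Lemma 1(d) gives

$$\mathbb E|\bar q-Q(\tau)|=O(\Delta/N). \tag{S11}$$

### S4.4 The benefit of withdrawing

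Let $d(t)=(e(t^*)-e(t))_+$ be the effort saved by leaving at $t$. We claim that for $t\le t'\le\infty$,

$$c_0\big[d(t)-d(t')\big]-C\omega\ \le\ N\big[G(t)-G(t')\big]\ \le\ C\big[d(t)-d(t')\big]+C\omega. \tag{S12}$$

Write $\bar q_-=Q+\rho$. Apply (S8) twice: first to compare $\tau^t$ with $\tau^{t'}$, and then to compare these with the actual closing time. With (S11), this gives

$$\big|\mathbb E[\rho(\tau^t)-\rho(\tau^{t'})]\big|\le\frac CH\,\mathbb E|\rho(\tau)|+\text{negligible}=O\Big(\frac{\Delta}{HN}\Big)=O\Big(\frac\omega N\Big).$$

It remains to compare $Q(\tau^t)$ with $Q(\tau^{t'})$. With overwhelming probability, both times are within $\omega$ of $t^*$ and hence below $\bar t$, so the same budget is spent in both cases. The effort that the other papers receive between $\tau^{t'}$ and $\tau^t$ is then

$$e(t'\wedge\tau^{t'})-e(t\wedge\tau^t)=d(t)-d(t')+O(\omega).$$

Those papers consume effort at a rate between $c_0N$ and $CN$, and $c_0\le Q'\le C$. This proves (S12).

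Taking $t'=\infty$ gives $|G(t)|\le C(d(t)+\omega)/N$. The definition of $t^*$ gives

$$\frac1N\sum_j\mathbb E\,d(S_j)=e(t^*)-1=O(1/\ell). \tag{S13}$$

Summing (S10) over authors now yields $\mathbb EW=O(1/\ell)$, which is part 3 of the proposition. Lemma 2 with $\gamma=1$ bounds the gain above by $(\Gamma+o(1))/\ell$.

### S4.5 The bar does not collapse

An author might stay in the hope that her rivals will withdraw all at once. We must show that this is much less likely than $1/N$. Fix $\eta\in(0,1/5)$. We claim that

$$\mathbb P\big(Y_-(\tau^\infty)<y^\circ\big)=O(N^{-6/5}). \tag{S14}$$

For a small constant $\delta>0$, call paper $j$ *strong* if $X_j(t^*)\ge y+\delta$. By Lemma 1 and (S7), with overwhelming probability, all scores at $\tau$ and $\tau^\infty$ are within $o(1)$ of their values at $t^*$, and $Y\le y+o(1)$. Every withdrawn strong paper is then a regret.

Consider first the strong papers with $S_j<t^*-\omega$. Their number is a sum of independent indicators with mean at most $\mathbb EW+o(1)$. With overwhelming probability it is at most $\Delta$.

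Next consider the withdrawn strong papers with $S_j\ge t^*-\omega$. At these times $|G|=O(\omega/N)$, so by (S10) their expected number is $O(\omega)$. By Markov's inequality there are at most $\delta N$ of them, except with probability $O(\omega/N)=O(N^{-6/5})$.

Outside these exceptions, Lemma 1(a) shows that at least $(\alpha-C\delta)N$ strong papers survive to $\tau$, and hence to $\tau^\infty$. It also shows that at least $c_\eta N$ holdouts have $X_j(t^*)\in[y-\sigma\eta/4,\,y)$, where $c_\eta>0$ does not depend on $\delta$. Choose $\delta$ so that $C\delta<c_\eta/2$. Then more than $K+1$ papers remain at $\tau^\infty$ with scores above $y^\circ$, which proves (S14).

### S4.6 Authors withdraw in every equilibrium

Take the rule $S^\circ$ of Section S2.3, with $t_N=t^*+\omega$ and $\gamma=1+\eta$. By Lemma 3(a), (S7) and (S14),

$$\mathbb P(S^\circ<\tau^\infty,\ P_i)\le N^{-1-\eta+o(1)}+O(N^{-6/5}).$$

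An active author may deviate to $S_i\wedge S^\circ$. By (S9) and (S12), this changes her expected payoff by at least

$$\frac sN\Big(c_0\,\mathbb E\big[(d(S^\circ)-d(S_i))_+\mid R_i=0\big]-C\omega\Big)-C\,\mathbb P(S^\circ<\tau^\infty,\ P_i).$$

The change cannot be positive, so

$$\mathbb E\big[(d(S^\circ)-d(S_i))_+\mid R_i=0\big]=O(N^{-\eta/2}). \tag{S15}$$

Combine (S13), (S15) and Lemma 3(b), with $t'_N=t^*$. This gives

$$\liminf_N\ \ell\,\big(e(t^*)-1\big)\ge e'(1)(1-\varepsilon)\frac{\mathbb E[(Z-\eta)_+^2]}{2(1+\eta)}.$$

Letting $\eta\to0$ gives $t^*\ge1+(\kappa-o(1))/\ell$. By (S7) and (S11), the gain is at least $(\Gamma-o(1))/\ell$. With the upper bound in Section S4.4, this proves part 1.

For part 2, consider an active author with $Z_i>2\eta$. By Lemma 3(b), (S15) and Markov's inequality, $d(S_i)\ge c_0/\ell$ with probability tending to one, where $c_0$ depends on $\eta$. By (S7), she is then withdrawn. Since $\mathbb P(Z>0)=1-\alpha$, letting $\eta\to0$ shows that the expected fraction withdrawn is at least $(1-\varepsilon)(1-\alpha)-o(1)$.

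Conversely, a withdrawn paper is either a regret or an active author's paper with $X_i(\tau)<Y$. Lemma 1(a), Lemma 1(d) and part 3 give the matching upper bound.

These arguments apply to every sequence of equilibria, so the conclusions are uniform. ∎
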